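# Limits on Fast Recovery of Sparse Causal Graphs from Discrete Data

Claude

*Autonomous unpublished manuscript*

The PC algorithm recovers a causal graph with $n$ variables and at most $d$ parents per variable, up to equivalence, from $O(n^{d+2})$ low-order independence tests, provided that certain dependencies are not too weak. We show that for discrete data this exponent is optimal, up to an additive constant, among statistical-query algorithms, which use the data only through approximate averages. For every $d\ge4$ there are faithful networks with at most $d$ parents and $2d$ neighbors per variable on which such an algorithm needs $\Omega(\tau^2n^{d-3})$ queries of tolerance $\tau$ to find even one edge. The number of states, and the strength of the dependencies that PC needs, are independent of $n$. If variables may have many children, an algorithm of any kind with an exponent independent of $d$ would also solve the open problem of learning juntas with such an exponent. In contrast, when the time order is known, $O(n^2)$ tests suffice under PC's assumptions for every fixed $d$. *Keywords*: DAGs, PC algorithm, faithfulness, statistical queries.

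Spirtes and Glymour (1991) wanted a procedure that recovers sparse causal graphs from few independence tests of low order. They gave one, and asserted that its worst-case cost is cubic in the number of variables as long as the order of the tests stays fixed. The usual bound for their algorithm has an exponent that grows with that order. The larger question is whether some other procedure could deliver a fixed exponent. PC reduces each test to a yes or a no. A procedure that used the strengths of the dependencies might be led directly to the right conditioning sets.

We show that such a procedure exists when the time order of the variables is known. When it is not, no procedure that relies only on approximate averages can do much better than PC in the worst case, even on graphs of bounded degree.

## The Cost of the Search

Three kinds of earlier result bear on the question.

The first counts yes-or-no answers from an independence oracle. Mokhtarian, Akbari, Ghassami, and Kiyavash (2021) use $O(n^2+nd^22^d)$ tests, but some of these condition on all the remaining variables. Franquesa Monés, Zhang, and Uhler (2026) use $n^{O(s)}$ tests and prove a lower bound of $2^{\Omega(s)}$, where $s$ is the size of the largest undirected clique of the essential graph (see also Zhang, Shiragur, & Uhler, 2024). These counts do not charge for the order of a test, and their lower bounds do not apply to procedures that read numerical strengths.

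The second is NP-hardness. The distributions of Chickering, Heckerman, and Meek (2004) have hidden variables and are not faithful to a graph on the measured ones. They lie outside the setting in which PC is correct.

The third is closest to ours. Bresler, Gamarnik, and Shah (2014) proved a statistical-query lower bound for undirected graphical models by hiding a noisy parity among independent variables. Adjacent variables in their construction are marginally independent, which faithfulness forbids.

Under PC's assumptions every edge must show itself in every low-order test. An edge can then be hidden only by making nonadjacent pairs look just as dependent. Arranging this in a graph of bounded degree, without unmeasured common causes, is the main work below.

## Inference from Averages

### Networks with a Margin

A *network* is a directed acyclic graph $G$ together with a distribution $P$ in which each variable is independent of its nondescendants given its parents. It is *faithful* if every conditional independence in $P$ is a d-separation in $G$. There are $n$ variables $X_v$, each with at most $q$ values and at most $d$ parents. We write $I(a;b\mid S)$ for the conditional mutual information of $X_a$ and $X_b$ given $X_S$, in natural units, always with $a,b\notin S$. A triple $a-w-b$ is *unshielded* if $a$ and $b$ are not adjacent.

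The network has *local margin $\lambda$ at order $k$* if $I(a;b\mid S)\ge\lambda$ whenever $|S|\le k$ and one of the following holds:

1. $a$ and $b$ are adjacent;
2. $a-w-b$ is an unshielded noncollider and $w\notin S$;
3. $a\to w\leftarrow b$ is an unshielded collider and $w\in S$.

These are quantitative forms of the adjacency and orientation conditions of Ramsey, Spirtes, and Zhang (2006). The margin is *global* if the inequality holds for every pair that is d-connected given $S$, with $|S|\le k$. That is the discrete counterpart of strong faithfulness (Zhang & Spirtes, 2003; Kalisch & Bühlmann, 2007).

A local margin at order $d$ makes PC correct. Estimate each information to within $\lambda/4$, declare independence when the estimate is at most $\lambda/2$, and stop after order $d$. By (1), no true edge is deleted. Every other edge is deleted, since the parents of one of its ends separate the pair. By (2) and (3), the recorded separating sets identify the unshielded colliders.[1] This takes $O(n^{d+2})$ tests.

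Mutual information is uniformly continuous in the cell probabilities. So these are needed only to an accuracy that depends on $q$, $d$, and $\lambda$, and by Hoeffding's inequality $O(\log n)$ observations suffice. Throughout, constants may depend on $q$, $d$, $k$, and $\lambda$.

### Statistical Queries

A *statistical query of tolerance $\tau$* is any function $\varphi$ of all $n$ variables with values in $[-1,1]$. The answer is any number within $\tau$ of $E_P\varphi$ (Kearns, 1998; Feldman, Grigorescu, Reyzin, Vempala, & Xiao, 2017). A *statistical-query algorithm* may choose its queries adaptively and at random, and may do unlimited computation. It must succeed for all valid answers.

PC is such an algorithm, with $O(n^{d+2})$ queries of constant tolerance. So are entropy searches, score searches, and methods based on correlations, whenever their correctness rests only on the accuracy of the averages they use. A sample of size $N$ corresponds to a tolerance of about $N^{-1/2}$.

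**Theorem 1.** *Let $k\ge d\ge4$. There are $q$, $\lambda>0$, and $C>0$, depending only on $d$ and $k$, such that the following holds for all large $n$ and all $\tau\in(0,1]$. Consider the faithful networks with $n$ variables, at most $q$ values, $d$ parents, and $2d$ neighbors per variable, at least one edge, and local margin $\lambda$ at order $k$. A statistical-query algorithm of tolerance $\tau$ that names an adjacent pair with probability at least $2/3$ on each of them makes at least $C\tau^2n^{d-3}$ queries in the worst case.*

At constant tolerance, PC is therefore within a factor $O(n^5)$ of optimal on these networks, and a cubic bound is impossible once $d\ge7$.

We need two general lemmas. The first is the usual correlation argument (Blum et al., 1994; Feldman et al., 2017).

**Lemma 1.** *Let $(G_\pi,P_\pi)$ be networks indexed by a random $\pi$, such that each pair is adjacent in $G_\pi$ with probability at most $1/3$. Let $P_0$ be strictly positive, put $h_\pi=P_\pi/P_0-1$, and take inner products under $P_0$. Suppose that $E_{\pi'}|\langle h_\pi,h_{\pi'}\rangle|\le\delta$ for every $\pi$. Let $P'_\pi$ be within total variation distance $\tau/4$ of $P_\pi$. Then naming an edge of $G_\pi$ with probability $2/3$ from queries to $P'_\pi$, for every $\pi$, requires at least $\tau^2/(24\delta)$ queries.*

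*Proof:* Fix $\varphi$. Let $A$ be the set of $\pi$ with $\langle\varphi,h_\pi\rangle>\tau/2$, and let $\beta$ be its probability. Then

$$\beta\tau/2\le\langle\varphi,E_\pi[1_Ah_\pi]\rangle\le\|E_\pi[1_Ah_\pi]\|\le\sqrt{\beta\delta}.$$

Apply this to $-\varphi$ as well. The expectations of $\varphi$ under $P_\pi$ and $P_0$ then differ by more than $\tau/2$ with probability at most $8\delta/\tau^2$. Otherwise $E_{P_0}\varphi$ is a valid answer for $P'_\pi$.

Give that answer whenever it is valid. Fix the random choices of an algorithm that makes at most $N$ queries. Except with probability $8N\delta/\tau^2$, it runs exactly as it would on the answers from $P_0$, and names a pair that does not depend on $\pi$. Hence $2/3\le8N\delta/\tau^2+1/3$. ∎

A *sign* is a variable with values $\pm1$.

**Lemma 2.** *Suppose $X_a$ and $X_b$ determine the signs $z\eta_a$ and $z\eta_b$, respectively. Suppose $\eta_a$ and $\eta_b$ are independent signs of mean $\gamma$, jointly independent of $(z,X_S)$. Then*

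$$I(a;b\mid S)\ge\tfrac12\gamma^4\bigl(E\operatorname{Var}(z\mid X_S)\bigr)^2.$$

*Proof:* Given $X_S$, the two signs have covariance $\gamma^2\operatorname{Var}(z\mid X_S)$. For signs, the absolute covariance is the $\ell_1$ distance between the joint distribution and the product of the marginals. Apply Pinsker's inequality, Jensen's inequality, and data processing. ∎

We also note that a sign whose odds lie in $[1/B,B]$ has variance at least $4B/(1+B)^2\ge1/B$.

## A Network That Hides Its Edges

Every variable will display a noisy copy of one sign $z$, so that all pairs look equally dependent. Two things could spoil the margin. A small set might determine $z$, and conditioning on it would remove the dependence everywhere. We prevent this by splitting $z$ into more than $k$ factors that travel along separate paths. A set might also cut one variable off from $z$, as its parents do. We arrange that any such set reveals a secret that makes the nearby edges dependent in another way.

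All the bookkeeping is concealed by additive secret sharing, an idea taken from the private circuits of Ishai, Sahai, and Wagner (2003).

### The Construction

Put $m=d-1$, $r=k+1$, and $\gamma=2^{-r}$. For now let $n=mT$, with $T>3r$. The vertices form *blocks* $V_t=\{(t,1),\dots,(t,m)\}$, $1\le t\le T$. The edges are:

- all edges within $V_1$, directed by the second index;
- $(t-1,i)\to(t,j)$ for all $i,j$ and $t\ge2$;
- $(t-r,i)\to(t,i)$ for all $i$ and $t>r$.

Each vertex has at most $d$ parents and $2d$ neighbors. Its value has four parts, $X_v=(c_v,u_v,x_v,y_v)$. Random choices are independent unless stated otherwise. When a sign is stored in a binary vector, we encode it as a bit.

**A. The copies $c_v$.** Call the vertices of $V_1,\dots,V_r$ *early*, and let $c^*$ be the list of their copies. Consider the distribution $\nu$ in which $z$ is a uniform sign and each early copy is $z$ times an independent sign of mean $\gamma$. Put $\mu=E_\nu[z\mid c^*]$, so that $|\mu|<1$.

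Draw $c^*$ from its marginal under $\nu$. Given $c^*$, draw independent signs $e_1,\dots,e_r$ whose means have absolute value $|\mu|^{1/r}$ and product $\mu$. Define $z=e_1\cdots e_r$. Then $(z,c^*)$ has distribution $\nu$.

Draw uniform signs $\rho_1,\dots,\rho_{r-1}$, set $\rho_0=\rho_r=1$, and put

$$s_t=\rho_{t-1}e_t\rho_t\quad(t\le r),\qquad s_t=s_{t-r}\quad(t>r).$$

Any $r$ consecutive $s_t$ have product $z$. Given $c^*$ and the $e_t$, the vector $s=(s_1,\dots,s_r)$ is uniform among those with product $z$.

For $v\in V_t$ with $t>r$, draw signs $\eta_{v,l}$ of mean $1/2$, for $t-r\le l<t$. Define

$$p_{v,j}=\prod_{l=t-r}^{j-1}s_l\eta_{v,l}\quad(t-r<j\le t),\qquad c_v=p_{v,t}.$$

Thus $c_v=z\eta_v$ for every vertex, where the $\eta_v$ are independent signs of mean $\gamma$, jointly independent of $s$.

**B. The switches $u_v$.** A *motif* is an edge or an unshielded triple. For each motif $M$ and each $v\in M$ define a sign $u_{M,v}$. If $v$ has no parent in $M$, it is uniform. Otherwise

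$$u_{M,v}=\sigma_{M,v}\prod_{w\in M\cap\operatorname{pa}(v)}u_{M,w},$$

where $\sigma_{M,v}$ is a uniform sign, called a *secret* of $M$. The list $u_v$ contains all the $u_{M,v}$, padded with uniform signs to a common length. Averaged over the secrets, all entries of these lists are independent and uniform.

If $V_t$ is the first block that meets $M$, then $M$ lies in $V_t,\dots,V_{t+2r}$. The *window* of $M$ is the set of indices

$$J(M)=[t-r,\,t+2r]\cap[1,\,T-1].$$

**C. The memory.** For $j<T$, the vector $D_j\in\mathbb F_2^L$ lists:

- every $p_{v,j}$ that is defined and has $v$ in a block after $V_j$;
- $c^*$ and $\rho_j$, if $j<r$;
- the secrets of every motif whose window contains $j$.

It is padded with zeros to a length $L$ that depends only on $d$ and $k$.

**D. The shares $x_v$ and keys $y_v$.** Let $F=\mathbb F_2\times\mathbb F_2^L$, and mark its two components by one and two primes. Let $Y$ be the space of $m$-tuples in $F^m$ with sum zero. Each $y_v$ is uniform in $Y$. Draw $\kappa_1$ uniformly from $Y$, and put $\kappa_t=\sum_{v\in V_{t-1}}y_v$ for $t\ge2$. For $t<T$ define $x_{t,i}\in F$ by

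$$x''_{t,i}=\kappa''_{t,i}+1_{i=m}D_t,\qquad
x'_{t,i}=\kappa'_{t,i}+\begin{cases}1_{i=m}\,s_t,&t\le r,\\ x'_{t-r,i},&t>r.\end{cases}$$

In $V_T$, the $x_v$ are uniform in $F$. For $t<T$, the shares of $V_t$ add up to $(s_t,D_t)$.

All variables have the same set of values, whose size $q$ depends only on $d$ and $k$. Call the graph $G$ and the distribution $P$.

**Lemma 3.** *$(G,P)$ is a network.*

*Proof:* Since $V_1$ is complete, its joint distribution is unrestricted. It suffices to generate each later vertex from its parents and its own random choices.

A vertex $v=(t,i)$ with $t\ge2$ reads $s_{t-1}$, $D_{t-1}$, and $\kappa_t$ from $V_{t-1}$. If $t>r$, it also reads $x'_{t-r,i}$. It finds $c_v$ in $D_{t-1}$ if $v$ is early, and otherwise computes $c_v$ after drawing $\eta_{v,t-1}$. The secrets needed for $u_v$ are in $D_{t-1}$, and the switches needed belong to its parents. It draws $y_v$ itself.

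Only $(t,m)$, for $t<T$, needs $D_t$ and, if $t\le r$, $s_t$. It computes them after drawing the $\eta_{w,t-1}$ of vertices $w$ in later blocks, the secrets whose windows begin at $t$, and, where applicable, $e_t$ and $\rho_t$. The distribution of $e_t$ depends only on $c^*$, which is in $D_{t-1}$. No random choice is made by two vertices outside $V_1$. ∎

### Every Edge Is Strong

**Lemma 4.** *$(G,P)$ has a local margin at order $k$ that depends only on $d$ and $k$.*

*Proof:* Let $a,b,S$ be as in one of conditions (1)–(3), and let $M$ be the corresponding motif.

*Case 1: $V_j\subseteq S$ for some $j\in J(M)$.* Then $X_S$ determines the secrets of $M$. It therefore determines $u_{M,a}u_{M,b}$; for a collider we also use the switch of the middle vertex, which is in $S$.

Negate the switches of those vertices of $M$ that have no parent in $M$, keeping all other random choices fixed. This preserves probabilities and negates $u_{M,a}$ and $u_{M,b}$. It leaves $X_S$ unchanged, because the middle vertex of a noncollider is outside $S$ and the middle switch of a collider is unaffected. So, given $X_S$, the two end switches are uniform and determine each other. Hence $I(a;b\mid S)\ge\ln2$.

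*Case 2: no block with index in $J(M)$ is contained in $S$.* We apply Lemma 2 to $c_a$ and $c_b$.

First we show that $(\eta_a,\eta_b)$ is independent of $(z,X_S)$. Let $J_0$ consist of the $j$ for which $D_j$ contains $p_{a,j}$ or $p_{b,j}$, together with all $j<r$ if $a$ or $b$ is early. If $j\in J_0$, then $j\in J(M)$, and also $j-1\in J(M)$ unless $j=1$.

For $j\in J_0$ with $j>1$, choose $w\in V_{j-1}\setminus S$. The uniform vector $y''_w$ enters $X_S$ only by being added to the shares $x''$ of $V_j$. For $j=1$, the vector $\kappa''_1$ plays the same role. Any proper subset of the entries of a uniform zero-sum tuple is uniform, and $V_j\not\subseteq S$. Different $j$ use different vectors. So the shares $x''_v$ with $v\in S\cap V_j$ and $j\in J_0$ are jointly uniform, and independent of $z$, $\eta_a$, $\eta_b$, and the rest of $X_S$.

The sign $z$ and the rest of $X_S$ are functions of $s$, the noise signs of vertices other than $a$ and $b$, and the independent choices in steps B and D. They may also involve $c^*$ and the $\rho_j$, but only when neither $a$ nor $b$ is early. In either case these quantities are jointly independent of $(\eta_a,\eta_b)$, as required.

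Next we bound the odds of $z$. Since $|S|<r$, there is $\ell\in\{1,\dots,r\}$ such that $S$ meets no block with index congruent to $\ell$ modulo $r$. Let $U$ consist of the vertices that are not early and lie in $V_j,\dots,V_{j+r-1}$ for some $V_j$ meeting $S$. Then $|U|\le krm$.

Negate $e_\ell$, and for each $v\in U$ negate the one $\eta_{v,l}$ with $l\equiv\ell$. Keep $c^*$ and all other random choices fixed. This involution negates $z$, and negates $s_l$ exactly when $l\equiv\ell$. It preserves every product $s_l\eta_{v,l}$ with $v\in U$. It therefore preserves $c_v$ for $v\in S$, and $D_j$ for each block meeting $S$. It changes the shares $x'$ only in blocks congruent to $\ell$. So $X_S$ is unchanged.

The involution changes probabilities by a factor of at most

$$B=3^{krm}\max_{c^*}\frac{1+|\mu|^{1/r}}{1-|\mu|^{1/r}},$$

which depends only on $d$ and $k$. The odds of $z$ given $X_S$ thus lie in $[1/B,B]$. Lemma 2 gives $I(a;b\mid S)\ge\gamma^4/(2B^2)$. ∎

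### No Edge Can Be Found Quickly

Let $(G_\pi,P_\pi)$ result from relabeling the vertices by a uniformly random permutation $\pi$. Let $P_0$ give $(c,u)$ the distribution it has under $P$, and make $(x,y)$ uniform and independent of $(c,u)$. By steps A and B, $P_0$ is strictly positive and unchanged by relabeling.

The permutations $\pi$ and $\pi'$ give two partitions of the variables into blocks. Link two variables if they share a block in either partition, and let $g$ be the number of connected components. Put $Q=|F||Y|$.

**Lemma 5.** *$|\langle h_\pi,h_{\pi'}\rangle|\le2(Q^g-Q)$.*

*Proof:* By step D, $(x,y)$ is an affine function of $y$, $\kappa_1$, and the shares of $V_T$. These are uniform and independent of $(c,u,s,D)$, and the linear part of the function is fixed. Let $W$ be the image of that linear part. Given $(c,u)$, the distribution of $(x,y)$ is a mixture of uniform distributions on cosets of $W$.

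Write a linear functional of $(x,y)$ as $(\xi,\zeta)$, with one pair of components for each vertex. The functionals in $W^\perp$ have two properties.

(i) *$\zeta$ is constant on each block and zero on $V_T$.* Indeed, adding the same element of $Y$ to two keys in one block changes no share, and no share depends on the keys of $V_T$.

(ii) *If $\zeta=0$, then $\xi$ is constant on each block and zero on $V_T$.* Indeed, by choosing $\kappa_1,\kappa_2,\dots$ in turn, we can obtain as the $x$-part of an element of $W$ any array whose sum on each of $V_1,\dots,V_{T-1}$ is zero.

Let $K=W_\pi^\perp\cap W_{\pi'}^\perp$. By (i), the projection of $K$ onto $\zeta$ has at most $|Y|^g$ elements. By (ii), its kernel has at most $|F|^g$. So $|K|\le Q^g$. If $g=1$, the conditions on $V_T$ give $K=\{0\}$.

The pair $(c,u)$ has the same distribution under $P_\pi$ and $P_0$. For each value of it, $h_\pi$ is therefore a sum of the characters indexed by $W_\pi^\perp\setminus\{0\}$, with coefficients in $[-1,1]$. By orthogonality, $|\langle h_\pi,h_{\pi'}\rangle|\le|K|-1$. This is zero if $g=1$, and at most $Q^g\le2(Q^g-Q)$ otherwise. ∎

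*Proof of Theorem 1:* The Appendix shows that $E_{\pi'}(Q^g-Q)=O(T^{2-m})$. By Lemma 5, we may take $\delta=O(n^{3-d})$ in Lemma 1. A given pair is adjacent in $G_\pi$ with probability at most $2d/(mT-1)$, which is at most $1/3$ for large $n$. If $m$ does not divide $n$, add fewer than $m$ isolated uniform variables and do not permute them. This affects none of the estimates.

It remains to make the networks faithful. Meek (1995) proved that, for any directed acyclic graph on finite variables with at least two values each, the conditional probability tables giving unfaithful distributions have Lebesgue measure zero. So there are distributions $P'$ faithful to $G$ and arbitrarily close to $P$. Choose one within total variation distance $\tau/4$ that keeps half the margin of Lemma 4. Apply Lemma 1 to its relabelings. ∎

## Networks with Hubs

If a variable may have many children, a much simpler construction works. It needs only four states, has a global margin, and says something about algorithms of every kind.

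A *$d$-junta* is a function of $n$ bits that depends on at most $d$ of them. It is a long-standing open problem whether its relevant bits can be found from uniformly random labeled examples in time $f(d)n^{O(1)}$ (Mossel, O'Donnell, & Servedio, 2004). The algorithm of Valiant (2015) has an exponent of about $0.6d$.

**Theorem 2.** *Let $d\ge1$ and $n\ge6d$. Consider the faithful networks with at least one edge, four values and at most $d$ parents per variable, conditional probabilities at least $8^{-d}$, and global margin $4^{-d}9^{-k}/8$ at every order $k$.*

*(a) A statistical-query algorithm of tolerance $\tau$ that names an edge with probability $2/3$ on each of them makes at least $\tau^2\binom nd/24$ queries in the worst case.*

*(b) Suppose any algorithm recovers their adjacencies from $N$ observations in time $t$. Then the relevant bits of any nonconstant $d$-junta can be found, with the same probability, from $N$ uniform examples in time $t+O(nN+n^2)$.*

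*Proof:* Let $x$ be uniform on $\{0,1\}^n$. Let the sign $z$ be a function of $x$ whose set of relevant bits is $H$, with $1\le|H|\le d$. Put $X_v=(x_v,c_v)$, where $c_v=z\eta_v$ and the $\eta_v$ are independent signs of mean $1/2$. Make $H$ a complete acyclic graph, and make its members parents of every other vertex.

This is a network. Each value of $X_H$ has probability at least $8^{-d}$, and each value of another variable has probability at least $1/8$ given $X_H$. The bound on conditional probabilities follows.

If $H\subseteq S$, all remaining variables are d-separated given $S$. Otherwise choose $w\in H\setminus S$. With probability at least $2^{1-d}$, the other bits are such that changing $x_w$ changes $z$. Given such bits and $c_S$, the odds of $z$ lie between $3^{-|S|}$ and $3^{|S|}$. Conditioning on less can only increase the expected variance, so

$$E\operatorname{Var}(z\mid X_S)\ge2^{1-d}3^{-|S|}.$$

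Lemma 2 now gives the stated margin for every pair outside $S$. It also gives faithfulness.

For (b), each labeled example $(x,z)$ can be turned into an observation of the network without knowing $H$. The members of $H$ are exactly the vertices adjacent to all others.

For (a), let $H$ be a uniformly random $d$-set and let $z$ be its parity $\chi_H(x)$. Define $P_0$ in the same way, but with $z$ uniform and independent of $x$. Then $h_H=\chi_H(x)E_{P_0}[z\mid c]$. These functions are orthogonal and have norm at most one. A given pair is adjacent with probability at most $2d/n\le1/3$. Apply Lemma 1 with $\delta=1/\binom nd$. ∎

## Recovery with a Known Time Order

Now suppose that we are given an ordering in which causes precede their effects. The ordering alone does not remove the difficulty, since finding the parents of the last variable includes the junta problem. By Theorems 1 and 2, the margin alone does not remove it either. Together they do.

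The procedure tests a possible cause of $a$ by conditioning on the parents of that possible cause, which have already been found. It uses the same test as PC, with threshold $\lambda/2$ and estimates accurate to $\lambda/4$.

### Ordered Algorithm

For each variable $a$, in the given order:

A. Let $L_a$ be the set of earlier variables $w$ that are judged dependent on $a$ given the recorded parents of $w$.

B. Record $w\in L_a$ as a parent of $a$ if $w$ and $a$ are judged dependent given every $S\subseteq L_a\setminus\{w\}$ with $|S|\le d$.

**Theorem 3.** *Suppose each variable has at most $q$ values and $d$ parents, and condition (1) holds with margin $\lambda$ at order $d$. Given a causal ordering, the ordered algorithm recovers $G$ with at most*

$$\binom n2+n\left\lceil\frac{4\ln q}{\lambda}\right\rceil^{d+1}$$

*tests, all of order at most $d$. For fixed $q,d,\lambda$, it succeeds with probability at least $1-1/n$ from $O(\log n)$ observations, in time $O(n^2\log n)$.*

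The proof rests on a bound from the chain rule. Entropy bounds have been used before to limit the length of greedy searches (Bresler, 2015; see also Gao & Aragam, 2021). Here the sets actually conditioned on never have more than $d$ members.

**Lemma 6.** *In any network, $\sum_w I(a;w\mid\operatorname{pa}(w))\le\ln q$, where $w$ ranges over the predecessors of $a$ in a causal ordering.*

*Proof:* Let $B_w$ be the set of predecessors of $w$, and let $R_w=B_w\setminus\operatorname{pa}(w)$. Since $w$ is independent of $R_w$ given its parents,

$$I(a;w\mid\operatorname{pa}(w))\le I(a,R_w;w\mid\operatorname{pa}(w))=I(a;w\mid B_w).$$

By the chain rule, the right sides sum to $I(a;B_a)\le\ln q$. ∎

*Proof of Theorem 3:* Assume that the parents of all earlier variables are recorded correctly. By condition (1), $L_a$ contains every parent of $a$. Each member of $L_a$ contributes more than $\lambda/4$ to the sum in Lemma 6, so $|L_a|\le4\ln q/\lambda$.

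Step B keeps every parent, again by condition (1). It removes every other member when $S=\operatorname{pa}(a)$. It uses at most $|L_a|^{d+1}$ tests, and step A uses $\binom n2$ tests in all. Hoeffding's inequality, applied to the cells of all tables on at most $d+2$ variables, gives the sample size. Each test then takes time $O(\log n)$. ∎

Lemma 6 also explains why Theorem 1 uses a local margin and Theorem 2 uses hubs. A global margin together with bounded degree leaves only shallow graphs.[2]

**Proposition.** *In a network with global margin $\lambda$ at order $d$, each variable has at most $(\ln q)/\lambda$ proper ancestors. If the degree is also bounded, PC makes $\binom n2+O(n)$ tests.*

*Proof:* A proper ancestor $w$ of $a$ is d-connected to $a$ given $\operatorname{pa}(w)$, so it contributes at least $\lambda$ to the sum in Lemma 6. Every trek therefore has length at most $2(\ln q)/\lambda$. Pairs joined by no trek are separated at order zero. With bounded degree, each vertex is then left with a bounded number of neighbors, and the remaining tests number $O(n)$. ∎

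## What Is and Is Not Settled

Table 1 gives the worst-case number of statistical queries of constant tolerance. The lower bounds hold for the $q$ and $\lambda$ supplied by the theorems. The upper bounds hold for all fixed $q$ and $\lambda$.

Table 1

| Networks | Order unknown | Order known |
|---|---|---|
| Local margin, degree at most $2d$ | $\Omega(n^{d-3})$, $O(n^{d+2})$ | $O(n^2)$ |
| Global margin, hubs allowed | $\Omega(n^{d})$, $O(n^{d+2})$ | $O(n^2)$ |
| Global margin, bounded degree | $O(n^2)$ | $O(n^2)$ |

Theorem 1 has three limitations. Its number of states grows with $d$ and $k$, and its margin shrinks with them. Its conditional probabilities are not bounded away from zero. And, like the classical bound for parities, it does not cover algorithms that solve linear equations on individual observations. Theorem 2(b) covers all algorithms, but needs hubs, and gives hardness only if juntas are hard to learn.

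We do not know whether bounded degree, a local margin, and conditional probabilities bounded away from zero together permit a fixed exponent. Nor do our lower bounds apply to linear Gaussian models, where the covariance matrix holds all the information about the graph.

## Appendix

We show that $E_{\pi'}(Q^g-Q)=O(T^{2-m})$ for fixed $Q$ and $m\ge3$.

The number $Q^g-Q$ counts the nonconstant colorings of the $mT$ variables, with $Q$ colors, that are constant on the blocks of both partitions. Let $\mathbf t=(t_1,\dots,t_Q)$ have sum $T$, and let $N(\mathbf t)$ be the corresponding multinomial coefficient. There are $N(\mathbf t)$ colorings that give color $i$ to exactly $t_i$ whole blocks of $\pi$.

Read through $\pi'$, each of these is uniform among $N(m\mathbf t)$ colorings, of which $N(\mathbf t)$ are constant on blocks. Coloring $m$ sets of size $T$ separately shows that $N(m\mathbf t)\ge N(\mathbf t)^m$. Hence

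$$E_{\pi'}(Q^g-Q)\le\sum_{\mathbf t}N(\mathbf t)^{2-m},$$

where $\mathbf t$ has at least two nonzero entries, so that $N(\mathbf t)\ge T$.

Put $j=T-\max_it_i$. A bounded number of terms have $j\le Q$, and each is at most $T^{2-m}$. If $j>Q$ and $T\ge Q(Q+1)$, then $T-j\ge T/Q\ge Q+1$. Therefore $N(\mathbf t)\ge\binom Tj\ge\binom T{Q+1}$. These terms contribute at most

$$(T+1)^Q\binom T{Q+1}^{-1}T^{3-m}=O(T^{2-m}).\qquad∎$$

## Notes

1. We mean the version of PC that conditions on subsets of the current neighbors and orients with recorded separating sets, as in the appendix of Spirtes and Glymour (1991). Since $k$ is arbitrary in Theorem 1, taking $k=4d$ also covers PC when it runs to its own stopping point.

2. Uhler, Raskutti, Bühlmann, and Yu (2013) show by volume estimates that strong faithfulness is restrictive for Gaussian models. The bound here holds for every choice of parameters.
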